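# A Short Proof of Global Contraction for Information-Theoretic Density Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

The Relative Entropy Adaptive Density (READY) filter of van Os (2023) balances the fit of a new observation against the Kullback-Leibler divergence (KLD) from a predicted density. Its main theorem states that the update contracts in expectation toward the pseudo-true density, up to a noise term. We prove this theorem, with the same constants, by checking the sign of one derivative at two explicit points. The proof needs no auxiliary lemma, no Hessian and no differentiation under an expectation. Existence, uniqueness and interiority of the update, which were assumed, become conclusions. We also prove the companion invertibility theorem by a short exchange argument that uses no derivatives.

## 1 Introduction

A filter for a time-varying density should improve poor predictions and forget its starting value. Both properties take some work to establish when the update is defined by an optimization problem with no closed-form solution. Van Os (2023), henceforth VO, establishes them for the READY update with a scalar parameter and a concave log likelihood. The main result, VO's Theorem 1, is a global linear contraction in KLD toward a noise-dominated region (NDR) around the pseudo-true density. VO's Theorem 2 gives invertibility.

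The original proof of the contraction is the only one we know of. It works at the unknown update, in three stages. First, it differentiates under an expectation and rewrites the first-order condition using an expected, path-averaged Hessian (VO, Proposition 2). Second, it introduces another averaged Hessian along a different path, determines the signs of both, and solves for the update as a weighted mean whose weight depends on the update itself (VO, Lemma 1). Third, it bounds this weight from both sides.

We work instead at two points that are known in advance. The derivative of the objective changes sign between them, so the update lies between them. One displayed inequality thus replaces the gradient representation, both Hessians and the implicit weight. The proof then ends as in VO, with convexity of the KLD along the segment from the prediction to the one-period maximum likelihood (ML) estimator. That closing idea is due to VO. For invertibility, we replace VO's case analysis by a single comparison of objective values.

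Two bodies of earlier work are relevant. The first concerns guarantees for the score-driven filters of Creal et al. (2013) and Harvey (2013) and their implicit versions. Lange et al. (2026) and Donker van Heel et al. (2026) prove stability and mean squared error bounds under a quadratic penalty. The former also observe that a scalar implicit update does not overshoot the likelihood peak. De Punder et al. (2026) characterize the updates that reduce the expected KLD for small enough steps. These results concern other penalties or criteria than the theorem proved here.

The second is the optimization literature, from which our tools come. Kuwaranancharoen and Sundaram (2018) and Zamani et al. (2024) study where the minimizer of a sum of two strongly convex functions can lie. Our interval is the one-dimensional case of the region found by Zamani et al., and we derive it from scratch. Toulis et al. (2016) bracket implicit updates in order to compute them. The exchange argument is a standard device of monotone comparative statics (Topkis, 1978). Under translation invariance the update is an anisotropic proximity operator (Combettes and Reyes, 2011), and non-expansiveness for a quadratic penalty goes back to Moreau (1965). Our contribution is the shorter route to VO's theorems and the removal of hypotheses that it permits.

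Section 2 defines the filter, Section 3 states the results and Section 4 concludes. Appendix A gives two examples and Appendix B the complete proofs.

## 2 Methodology

Let the observation $y_t$, which may be a vector, have true conditional density $p_t^0$. The postulated densities $p(\cdot|\theta)$ may be misspecified and are indexed by an interval $\Theta\subseteq\mathbb R$. Write

$$
\ell_t(\theta):=\log p(y_t|\theta),\qquad 
\mathcal D(\vartheta\|\theta):=\int p(y|\vartheta)\log\frac{p(y|\vartheta)}{p(y|\theta)}\,\mathrm dy .
$$

Given a prediction $\theta_{t|t-1}\in\Theta$, put $\mathcal D_{t|t-1}(\theta):=\mathcal D(\theta_{t|t-1}\|\theta)$. For a penalty parameter $\rho>0$, the READY update is

$$
\theta_{t|t}:=\operatorname*{argmax}_{\theta\in\Theta} f_t(\theta),\qquad f_t:=\ell_t-\rho\,\mathcal D_{t|t-1}. \tag{1}
$$

The next prediction, which is understood to lie in $\Theta$, is

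$$
\theta_{t+1|t}=\omega+\phi\,\theta_{t|t}. \tag{2}
$$

We label our assumptions by letters to distinguish them from VO's numbered ones.

**Assumption A (Concavity)** *For every $y$, the map $\theta\mapsto\log p(y|\theta)$ is concave on $\Theta$.*

We use only the following facts about the KLD:

$$
\mathcal D(\vartheta\|\theta)\ge 0=\mathcal D(\vartheta\|\vartheta),\qquad \theta\mapsto\mathcal D(\vartheta\|\theta)\ \text{ is convex}. \tag{3}
$$

The first is Gibbs' inequality. The second holds because Assumption A makes the integrand convex in $\theta$.

## 3 Theory

### 3.1 Optimality

Fix $t$, and let $\mathbb E^0$ denote expectation over $y_t\sim p_t^0$ with the prediction held fixed. Conditions involving $y_t$ need only hold with probability one.

**Assumption B (Pseudo-truth)** *A unique $\theta_t^*\in\Theta$ minimizes the KLD of $p_t^0$ from $p(\cdot|\theta)$, and $\mathcal D_t^*(\theta):=\mathcal D(\theta_t^*\|\theta)$ is finite on $\Theta$.*

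**Assumption C (Interior endpoints)** *The ML estimator $\hat\theta_t:=\operatorname{argmax}_{\theta\in\Theta}\ell_t(\theta)$ exists, and $\hat\theta_t,\theta_{t|t-1}\in\operatorname{Int}(\Theta)$.*

**Assumption D (Curvature)** *The function $\ell_t$ is $\alpha_t$-strongly concave and $\beta_t$-smooth, where $\alpha_t,\beta_t\in(0,\infty)$ may depend measurably on $y_t$. The function $\mathcal D_{t|t-1}$ is $\tilde\alpha_t$-strongly convex and $\tilde\beta_t$-smooth, where $\tilde\alpha_t,\tilde\beta_t\in(0,\infty)$.*

As usual, $\beta$-smooth means having a $\beta$-Lipschitz first derivative. For distinct interior points $\theta$ and $\vartheta$, Assumption D says that

$$
\alpha_t\le\frac{\ell_t'(\vartheta)-\ell_t'(\theta)}{\theta-\vartheta}\le\beta_t,\qquad
\tilde\alpha_t\le\frac{\mathcal D_{t|t-1}'(\theta)-\mathcal D_{t|t-1}'(\vartheta)}{\theta-\vartheta}\le\tilde\beta_t. \tag{4}
$$

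In particular $\alpha_t\le\beta_t$ and $\tilde\alpha_t\le\tilde\beta_t$, so the numbers

$$
a_t:=\frac{\alpha_t}{\rho\tilde\beta_t+\alpha_t},\qquad b_t:=\frac{\beta_t}{\rho\tilde\alpha_t+\beta_t}
$$

satisfy $0<a_t\le b_t<1$.

**Theorem 1 (Contraction to the NDR; VO, Theorem 1)** *Let Assumptions A–D hold. With probability one, problem (1) has a unique solution, which is interior. Moreover,*

$$
\mathbb E^0[\mathcal D_t^*(\theta_{t|t})]\le\eta_t\,\mathcal D_t^*(\theta_{t|t-1})+\mathbb E^0[b_t\,\mathcal D_t^*(\hat\theta_t)],\qquad
\eta_t:=\mathbb E^0\!\left[\frac{\rho\tilde\beta_t}{\rho\tilde\beta_t+\alpha_t}\right]\in(0,1). \tag{5}
$$

*Put $\sigma_t:=\mathbb E^0[\mathcal D_t^*(\hat\theta_t)]$ and $\lambda_t:=\mathbb E^0[b_t\,\mathcal D_t^*(\hat\theta_t)]/\sigma_t$. Whenever this ratio is defined, that is, for $\sigma_t\in(0,\infty)$,*

$$
\mathbb E^0[\mathcal D_t^*(\theta_{t|t})]\le\eta_t\,\mathcal D_t^*(\theta_{t|t-1})+\lambda_t\sigma_t,\qquad \lambda_t\in(0,1). \tag{6}
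$$

Inequality (6) and its constants are exactly VO's (24)–(25). Each of our assumptions is also made there. A and B are VO's Assumptions 5 and 6, C is contained in the conditions of VO's Lemma 1, and D appears in the theorem itself. We do not need VO's Assumption 1 (existence and uniqueness), the interiority of the update in Assumption 2, the second derivatives in Assumption 3, or Assumption 4 (interchange of derivative and expectation).

VO lists $\sigma_t\in(0,\infty)$ alongside the definition of $\lambda_t$. This must be read as a condition: Appendix A shows that VO's other hypotheses allow both $\sigma_t=\infty$ and $\sigma_t=0$. The form (5) covers these cases too.

To see where $a_t$ and $b_t$ come from, suppose that $\ell_t$ and $\mathcal D_{t|t-1}$ were parabolas. With the flattest admissible likelihood and the steepest admissible penalty, the update would move a fraction $a_t$ of the way from the prediction to $\hat\theta_t$. At the opposite extreme it would move a fraction $b_t$. The proof checks the sign of $f_t'$ at these two points.

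### 3.2 Stability

We now run the filter twice on the same data and mark the second path by a tilde. Assumptions B–D are no longer imposed.

**Assumption E (Unique update)** *With probability one, (1) has exactly one solution for each of the two predictions.*

**Assumption F (Translation invariance)** *$\mathcal D(\vartheta+c\,\|\,\theta+c)=\mathcal D(\vartheta\|\theta)$ whenever all four arguments lie in $\Theta$.*

These are VO's Assumptions 1 and 7.

**Lemma 1 (Non-expansive update; cf. VO, Lemma 2)** *Let Assumptions A, E and F hold. With probability one, $\tilde\theta_{t|t}-\theta_{t|t}$ lies in the closed interval with endpoints $0$ and $\tilde\theta_{t|t-1}-\theta_{t|t-1}$.*

*If, in addition, the predictions and updates are interior, $\ell_t$ is differentiable and $\alpha_t$-strongly concave, and both penalties are $\tilde\beta_t$-smooth, then*

$$
|\tilde\theta_{t|t}-\theta_{t|t}|\le\frac{\rho\tilde\beta_t}{\rho\tilde\beta_t+\alpha_t}\,|\tilde\theta_{t|t-1}-\theta_{t|t-1}|. \tag{7}
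$$

If the first claim failed, moving the two updates toward each other would also bring their step lengths closer together. This cannot lower the total fit or raise the total penalty, which contradicts uniqueness. Only the first claim is needed for invertibility. We include (7) to recover VO's rate as well.

**Theorem 2 (Invertibility; VO, Theorem 2)** *Let Assumptions A, E and F hold for all $t\ge1$, and let $|\phi|<1$. For any starting values $\theta_{0|0},\tilde\theta_{0|0}\in\Theta$, with probability one,*

$$
|\tilde\theta_{t|t-1}-\theta_{t|t-1}|\le|\phi|^t\,|\tilde\theta_{0|0}-\theta_{0|0}|\qquad\text{for all }t\ge1. \tag{8}
$$

*Hence there is a constant $c>1$ such that $c^t\|\tilde\theta_{t|t-1}-\theta_{t|t-1}\|^2\to0$ with probability one, in every norm.*

Theorem 2 does without VO's Assumptions 2–4, so it allows boundary solutions and likelihoods with kinks. An example is the location of a unit-scale Laplace distribution with $\Theta=\mathbb R$. Its penalty is $|z|+e^{-|z|}-1$ with $z=\theta-\theta_{t|t-1}$. This is strictly convex and tends to infinity with $|z|$, so Assumptions A, E and F hold although $\ell_t$ is not differentiable.

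## 4 Conclusion

The contraction theorem for the READY update follows from a sign change and the convexity of the KLD, and invertibility follows from an exchange argument. The proofs keep the original constants under fewer hypotheses. Like VO's theorems, they concern a scalar parameter, and both rely on the ordering of the real line.

# Appendix

## A Examples

These examples justify our reading of $\sigma_t\in(0,\infty)$ and are not used in the proofs. In both, $\Theta=\mathbb R$, $y=(r,z)\in\mathbb R^2$ with $r\ne0$, and $n$ is the standard normal density. Each log density is a finite sum of integrable statistics with coefficients that are smooth in $\theta$, so VO's differentiability and interchange assumptions hold. The remaining hypotheses follow from the computations below.

### A.1 Example 1: Infinite noise

Let $p(y|\theta)=n(r)\,n(z-\theta r)$ and $p_t^0=p(\cdot|0)$. Then $\mathcal D(\vartheta\|\theta)=(\theta-\vartheta)^2/2$ and $\theta_t^*=0$, and we may take $\alpha_t=\beta_t=r^2$ and $\tilde\alpha_t=\tilde\beta_t=1$. The estimator $\hat\theta_t=z/r$ is Cauchy distributed, so $\sigma_t=\infty$. The noise term in (5) is nevertheless finite, since it equals $\mathbb E^0[z^2/(2\rho+2r^2)]\le1/(2\rho)$.

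### A.2 Example 2: Zero noise

Let

$$
p(y|\theta)=n(r)\,n(z)\exp\{\theta z\mathbf 1_{r>0}-\psi(\theta)\},\qquad \psi(\theta)=\log\frac{1+e^{\theta^2/2}}{2}.
$$

With $w=(1+e^{-\theta^2/2})^{-1}$, both $-\ell_t$ and $\mathcal D(\vartheta\|\cdot)$ have second derivative $\psi''=w+\theta^2w(1-w)\in[\tfrac12,2]$. Take $p_t^0(y)=2n(r)n(z)\mathbf 1_{r<0}$. With probability one, $\ell_t$ equals $-\psi$ up to a term free of $\theta$. Hence $\hat\theta_t=\theta_t^*=0$ and $\sigma_t=0$.

## B Proofs

### B.1 Theorem 1

Fix $y_t$. Put $d:=\hat\theta_t-\theta_{t|t-1}$ and $\theta(s):=\theta_{t|t-1}+sd\in\operatorname{Int}(\Theta)$ for $s\in[0,1]$. Derivatives vanish at interior extrema, so $\ell_t'(\hat\theta_t)=0$ and $\mathcal D_{t|t-1}'(\theta_{t|t-1})=0$. For $d\ge0$, (4) therefore gives

$$
\big[\alpha_t(1-s)-\rho\tilde\beta_t s\big]\,d\ \le\ f_t'(\theta(s))\ \le\ \big[\beta_t(1-s)-\rho\tilde\alpha_t s\big]\,d,
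$$

and for $d<0$ both inequalities are reversed. The left side vanishes at $s=a_t$ and the right side at $s=b_t$. By the intermediate value theorem, $f_t'(\theta(s))=0$ for some $s\in[a_t,b_t]$. Since $f_t$ is strictly concave, this point is the unique solution $\theta_{t|t}$ of (1).

By (3), $\mathcal D_t^*$ is convex and non-negative, so

$$
\mathcal D_t^*(\theta_{t|t})\le(1-s)\,\mathcal D_t^*(\theta_{t|t-1})+s\,\mathcal D_t^*(\hat\theta_t)\le(1-a_t)\,\mathcal D_t^*(\theta_{t|t-1})+b_t\,\mathcal D_t^*(\hat\theta_t).
$$

Taking expectations gives (5), and hence (6). Finally, $\eta_t$ is the mean of $1-a_t\in(0,1)$, and $\lambda_t$ is the mean of $b_t\in(0,1)$ under the probability weights $\mathcal D_t^*(\hat\theta_t)/\sigma_t$. Both therefore lie in $(0,1)$. ∎

### B.2 Lemma 1

Write $x,\tilde x$ for the predictions, labeled so that $\delta:=\tilde x-x\ge0$. Write $u,\tilde u$ for the updates and $v:=u-x$, $\tilde v:=\tilde u-\tilde x$ for the steps. With $e:=\tilde u-u$ we have $\tilde v-v=e-\delta$, and we must show that $0\le e\le\delta$.

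By Assumption F, the two penalties are $h(\theta-x)$ and $h(\theta-\tilde x)$ for a single function $h$ on the interval $(\Theta-x)\cup(\Theta-\tilde x)$. The non-negative part of this interval lies in $\Theta-x$ and the non-positive part in $\Theta-\tilde x$. By (3), $h$ is convex on each part and minimal at $0$, so it is convex throughout.

Suppose that $e\notin[0,\delta]$. Then $e$ and $e-\delta$ are non-zero and have the same sign. Let $\varepsilon$ be the one closer to zero. The points $u+\varepsilon$ and $\tilde u-\varepsilon$ lie between $u$ and $\tilde u$, hence in $\Theta$, and have the same sum as $u$ and $\tilde u$. Likewise, $v+\varepsilon$ and $\tilde v-\varepsilon$ lie between $v$ and $\tilde v$ and have the same sum. Concavity of $\ell_t$ and convexity of $h$ give

$$
\ell_t(u+\varepsilon)+\ell_t(\tilde u-\varepsilon)\ge\ell_t(u)+\ell_t(\tilde u),\qquad
h(v+\varepsilon)+h(\tilde v-\varepsilon)\le h(v)+h(\tilde v).
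$$

Thus replacing $(u,\tilde u)$ by $(u+\varepsilon,\tilde u-\varepsilon)$ does not lower the sum of the two objectives. By Assumption E it strictly lowers each of them, a contradiction.

Under the additional conditions, $h'$ is $\tilde\beta_t$-Lipschitz on $\operatorname{Int}(\Theta)-x$ and on $\operatorname{Int}(\Theta)-\tilde x$. Both intervals contain $0$, so the same holds on their union. The two first-order conditions give

$$
\alpha_te\le\ell_t'(u)-\ell_t'(\tilde u)=\rho\,[h'(v)-h'(\tilde v)]\le\rho\tilde\beta_t(\delta-e),
$$

which rearranges to (7). ∎

### B.3 Theorem 2

With probability one, the first claim of Lemma 1 holds at every date. No update then increases the distance between the paths, while each prediction step (2) multiplies it by $|\phi|$. This gives (8). For the limit, choose $c>1$ with $c\phi^2<1$ and note that every norm on $\mathbb R$ is a multiple of the absolute value. ∎
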